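# CONTROL LIMIT MAINTENANCE POLICIES UNDER NONSTATIONARY DETERIORATION: A PROOF BY IMITATION

Claude

*Autonomous unpublished manuscript*

Benyamini and Yechiali showed that a control limit replacement policy is optimal for a system that deteriorates with both its state and its age. They assume that costs and transition probabilities worsen monotonically, that replacing costs at least as much as operating over one period, and that operating costs grow at least as fast as replacement costs. We give a short proof under the same conditions: a better system copies the decisions made for a worse one, and the two are compared period by period. This one comparison gives the control limit form for all discounted horizons, finite and infinite, with no induction on the value function and no limit in the horizon.

The average cost result follows, with no further assumption when age and costs are unbounded. Under the additional conditions of Benyamini and Yechiali, we also recover their 3-way control limit rule for the model with repairs.

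## 1. INTRODUCTION

A control limit policy (CLP) replaces a system once its deterioration passes a threshold. Derman [5] and Kolesar [9] gave conditions for the optimality of such policies under stationary Markovian deterioration, and Douer and Yechiali [6] added partial repairs. Benyamini and Yechiali [3] let all costs and transition probabilities depend on the system's cumulative age as well. Their main result is that a CLP is still optimal, for the discounted cost over any horizon (Theorem 1 of [3]) and for the average cost (Theorem 2 of [3]).

The proof in [3] follows the standard method, presented by Puterman [12] and Koole [10] and used recently for restart problems by Avrachenkov, Piunovskiy, and Zhang [2]. One writes the optimality equations and shows, by induction on the horizon, that the value function is monotone. This uses the functional characterization of stochastic order. One then compares the two actions, and finally passes to the limit to reach the infinite horizon.

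In this paper, these steps are replaced by a single comparison of two systems, which yields the threshold inequality directly. What remains is the routine check, common to both methods, that always taking a best action is optimal. We include it, so that no outside theorem is needed.

The tools are classical. The monotone construction of Markov chains on a common probability space is treated by Kamae, Krengel, and O'Brien [8]. Letting one system follow the policy of another is a familiar device in queueing control (Liu, Nain, and Towsley [11]) and in optimal stopping (Assing, Jacka, and Ocejo [1]). The principle that an older machine should be replaced before a younger one appears in the parallel replacement model of Jones, Zydiak, and Hopp [7]. Our optimality check is that of negative dynamic programming (Strauch [14]), and our average cost argument is a special case of Sennott's [13], supplemented by Blackwell's [4]. The contribution is the resulting proof of the theorems of [3]. We have not found it in print, although so short an argument may be known informally.

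Section 2 describes CLPs in terms of a partial order. Section 3 contains the proofs for the replacement-only model. Section 4 extends them to repairs, and Section 5 concludes.

## 2. CONTROL LIMITS IN STATE AND AGE

A system is described by a pair $x=(i,t)$, where $i\in\{0,\dots,N\}$ is its state and the integer $t$, $0\le t\le T^*$, is its age. Here $N\ge1$ and $1\le T^*\le\infty$. We write $(i,t)\le(j,s)$ when $i\le j$ and $t\le s$. The words "increasing" and "decreasing" refer to this order and are meant weakly. A set is an *upper set* if, together with $x$, it contains every $y\ge x$.

An age-dependent CLP, as defined in [3], has a threshold in the state at every age and a threshold in the age at every state. Equivalently, the pairs at which it replaces form an upper set. Over a finite horizon, this set may depend on the number of periods remaining.

## 3. REPLACEMENT-ONLY MODEL

In each period the pair $x=(i,t)$ is observed, and the system is either kept or replaced.

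- Keeping costs $R(x)=R_i(t)$, and the next pair is $(j,t+1)$ with probability $P_{ij}(t+1)$.
- Replacing costs $B(x)=B_i(t)$. The system moves at once to $o=(0,0)$ and is kept there for the current period, at the further cost $R(o)$.

Replacement is mandatory on the upper set $F=\{(i,t): i=N\text{ or }t=T^*\}$. Let $c_n$ be the total cost paid in period $n=0,1,\dots$. For a horizon $1\le T\le\infty$ and a discount factor $0<\alpha<1$, the discounted cost is $E\sum_{n<T}\alpha^nc_n$. The average cost is $\limsup_{m\to\infty}m^{-1}E\sum_{n<m}c_n$.

We assume the four conditions of [3], with the same numbering.

**Condition 3.1:** $R$ and $B$ are increasing.

**Condition 3.2:** $B(x)+R(o)\ge R(x)$ for $x\notin F$.

**Condition 3.3:** For each $k$, the tail $\sum_{j\ge k}P_{ij}(t)$ is increasing in $(i,t)$.

**Condition 3.4:** $B-R$ is decreasing.

Exactly one operating cost is paid in every period, so we may subtract a constant from $R$ and take $R(o)=0$. All costs are then nonnegative, since Condition 3.2 gives $B(o)\ge0$. This is our only use of Condition 3.2. It also shows that allowing replacement at $o$, as we do for uniformity, gains nothing.

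We generate the transitions from independent uniform variables $U_1,U_2,\dots$ on $(0,1)$. For $x=(i,t)\notin F$, let $f(x,u)=(j,t+1)$, where $j$ is the smallest state with

$$P_{i0}(t+1)+\dots+P_{ij}(t+1)\ge u.$$

A system kept at $x$ in period $n$ moves to $f(x,U_{n+1})$, which has the required distribution. By Condition 3.3 the sums above are decreasing in $x$, so that

$$f(x,u)\le f(y,u)\qquad\text{whenever } x\le y,\ y\notin F. \tag{1}$$

A *plan* is a sequence of keep-or-replace decisions, the one for period $n$ being a measurable function of $U_1,\dots,U_n$. It is *feasible from* $x$ if, for a system started at $x$, it never keeps at a pair in $F$. Once the starting pair is fixed, every deterministic policy is a feasible plan, and every randomized policy is a mixture of these. A policy that is as good as all feasible plans is therefore optimal.

Denote by $G^T(x)$ the infimum of the discounted cost over the plans feasible from $x$ that begin by keeping. It is infinite on $F$, where there is no such plan. It is finite elsewhere, since one can keep once and then always replace. A plan that begins by replacing pays $B(x)$ and is otherwise a plan that begins by keeping at $o$. Hence the infimum over all feasible plans is

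$$\Phi^T(x)=\min\{G^T(x),\ B(x)+G^T(o)\}. \tag{2}$$

We set $\Phi^0=0$ and $\infty-1=\infty$.

**THEOREM 1:** *Under Conditions 3.1–3.4, for every $0<\alpha<1$ and $1\le T\le\infty$, the function $G^T-B$ is increasing. The policy that, with $T$ periods remaining, replaces exactly on*

$$S^T=\{x:\ G^T(x)-B(x)\ge G^T(o)\}$$

*is a CLP and minimizes the discounted cost from every starting pair. For the infinite horizon it is stationary.*

**PROOF:** Let $x\le y$; we may assume $y\notin F$. Take any plan feasible from $y$ that begins by keeping, and apply it, with the same $U_n$, to a second system started at $x$.

The second system is never worse than the first: keeping preserves the order by (1), and replacing makes the two equal. As $F$ is an upper set, the plan is feasible from $x$. In period 0 the second system saves $R(y)-R(x)$, which is at least $B(y)-B(x)$ by Condition 3.4. In every later period it pays no more than the first, by Condition 3.1. Taking expectations and the infimum over plans,

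$$G^T(x)-B(x)\le G^T(y)-B(y). \tag{3}$$

Thus $S^T$ is an upper set, and the policy is a CLP.

It remains to check optimality. Given $U_1$, the rest of a feasible plan is a feasible plan from the next pair, so

$$G^T(x)\ge R(x)+\alpha E\,\Phi^{T-1}(f(x,U_1)),\qquad x\notin F. \tag{4}$$

The policy selects a smallest term in (2). By (4), used at $x$ or at $o$, its successive pairs $X_n$ therefore satisfy $\Phi^T(x)\ge c_0+\alpha E\,\Phi^{T-1}(X_1)$. Repeating this,

$$\Phi^T(x)\ge E\Big[\sum_{n<m}\alpha^nc_n+\alpha^m\Phi^{T-m}(X_m)\Big] \tag{5}$$

for every finite $m\le T$. Drop the last term, which is nonnegative, and take $m=T$ or let $m\to\infty$. ■

The same proof applies if ties are resolved by keeping, that is, with strict inequality in the definition of $S^T$.

We turn to the average cost. Write $G_\alpha$, $\Phi_\alpha$, and $d_\alpha$ for the two infinite-horizon functions and the policy of Theorem 1. A sequence of stationary policies *converges* if its action at each pair is eventually constant.

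**THEOREM 2:** *Assume Conditions 3.1–3.4. Every sequence of discount factors tending to 1 has a subsequence along which $d_\alpha$ converges. Every such limit is a CLP and minimizes the average cost, among all policies and from every starting pair. If $T^*<\infty$, then $d_\alpha$ is the same policy for all $\alpha$ near 1.*

**PROOF:** There are countably many pairs, so a diagonal argument gives a convergent subsequence $d_{\alpha_\ell}\to d$. A limit of upper sets is an upper set, so $d$ is a CLP. By (3), $G_\alpha=(G_\alpha-B)+B$ is increasing, and (2) gives

$$G_\alpha(o)\le\Phi_\alpha(x)\le B(x)+G_\alpha(o). \tag{6}$$

Put $g=\limsup_{\alpha\uparrow1}(1-\alpha)G_\alpha(o)$.

Suppose that a policy, started at some pair, has average cost below $\gamma<\infty$. Its expected $m$-period costs $s_m$ then satisfy $s_m\le A+m\gamma$ for some constant $A$. Bounding its discounted cost below by (6),

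$$G_\alpha(o)\le(1-\alpha)\sum_{m\ge1}\alpha^{m-1}s_m\le A+\frac{\gamma}{1-\alpha}.$$

Hence $g\le\gamma$, and no policy has average cost below $g$.

Now fix $x$ and $m$. Only finitely many pairs can be reached from $x$ within $m$ periods, and $d_{\alpha_\ell}$ agrees with $d$ on all of them for large $\ell$. For such $\ell$, (5) and (6) give

$$E_d\sum_{n<m}\alpha_\ell^nc_n\le B(x)+(1-\alpha_\ell^m)G_{\alpha_\ell}(o)\le B(x)+m(1-\alpha_\ell)G_{\alpha_\ell}(o).$$

Letting $\ell\to\infty$, we obtain $E_d\sum_{n<m}c_n\le B(x)+mg$. So $d$ has average cost at most $g$ and is optimal.

Finally, let $T^*<\infty$. There are finitely many stationary policies, and their discounted costs solve finite linear systems, so they are rational in $\alpha$. A rational function has constant sign (possibly zero) just below 1. Hence the minimum $\Phi_\alpha(x)$ of these costs is rational there. Equality holds in (4), since one may keep once and then follow $d_\alpha$. Thus $G_\alpha(x)-B(x)-G_\alpha(o)$ is also rational near 1, and eventually has constant sign, for each of the finitely many $x\notin F$. ■

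For $T^*=\infty$ we assert convergence only along subsequences, which is also the sense in which the limit is taken in the proof in [3]. That proof counts the stationary policies and calls for extra regularity conditions when $T^*=\infty$. Neither a finite number of policies nor such conditions are needed for the optimality of $d$ above.

Inequality (3) has a simple economic reading. Suppose an operator owns two systems and intends to replace the better one and keep the worse. The operator may instead replace the worse one, and treat the better one exactly as the worse would have been treated. The exchange adds nothing to today's bill (Condition 3.4) and nothing to any later bill (Conditions 3.1 and 3.3).

## 4. REPAIR–REPLACEMENT MODEL

At a pair $(i,t)\notin F$, we now also allow a repair to any state $k<i$ at cost $C_{ik}(t)$. The system is then kept at $(k,t)$ for the current period. A *3-way CLP* is a policy for which both the replacement set and the set where some maintenance is performed are upper sets.

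Let $\Phi^T$ now denote the optimal cost in this model. We retain Conditions 3.1–3.4 and add the following, which are contained in Conditions 6.4–6.6 of [3].

**Condition 4.1:** For each $k$, both $B_i(t)-C_{ik}(t)-R_k(t)$ and $C_{ik}(t)+R_k(t)-R_i(t)$ are decreasing in $(i,t)$, $i>k$.

**Condition 4.2:** $B_i(t)\le C_{ik}(t)+B_k(t)$ for $k<i$.

**Condition 4.3:** For every finite $T$ and $k<i$, the difference $\sum_j[P_{ij}(t)-P_{kj}(t)]\Phi^T(j,t)$ is increasing in $t$.

Condition 4.3 is the superadditivity assumption of [3]. It involves the discount factor through $\Phi^T$.

**THEOREM 3:** *Under Conditions 3.1–3.4 and 4.1–4.3, a 3-way CLP minimizes the discounted cost for every horizon $T\le\infty$. If Condition 4.3 holds along a sequence of discount factors tending to 1, a 3-way CLP also minimizes the average cost.*

**PROOF:** In plans, replace the decision "keep" by the instructions $k=0,\dots,N-1$, where instruction $k$ reads "repair to $k$ if the state exceeds $k$, and otherwise do nothing." These cover all actions other than replacement. At $(i,t)\notin F$, instruction $k$ leads to $f((\min\{i,k\},t),U)$, which is increasing in $(i,t)$. Its cost is

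$$r_k(i,t)=\begin{cases}R_i(t), & i\le k,\\ C_{ik}(t)+R_k(t), & i>k.\end{cases}$$

The function $r_k-B$ is increasing on each of these two ranges by Conditions 3.4 and 4.1, and from $i=k$ to $i=k+1$ by Condition 4.2. Hence $r_k$ is increasing as well, and $r_k\ge r_k(o)=0$.

The proof of Theorem 1 therefore applies, with $G^T$ taken over plans that do not begin by replacing and with a minimum over instructions on the right of (4). It shows that $S^T$ is an upper set and that $\Phi^T$ is increasing. It also shows that it is optimal to replace on $S^T$ and to use a minimizing instruction elsewhere.

Condition 4.3 extends to $T=\infty$. Indeed, $\Phi^T$ increases to a limit $W\le\Phi^\infty$. At each pair there are finitely many actions and successors, so the inequality $\Phi^T\ge\min[c_0+\alpha E\,\Phi^{T-1}(X_1)]$, with the minimum over actions, passes to $W$. Iterating it as in (5) gives $W\ge\Phi^\infty$.

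The boundary between repairing and doing nothing is now found as in [3]. Put $H(x)=E\,\Phi^{T-1}(f(x,U_1))$. The saving from a repair to $k<i$, relative to doing nothing, is

$$D_k(i,t)=R_i(t)-C_{ik}(t)-R_k(t)+\alpha[H(i,t)-H(k,t)].$$

The first three terms together are increasing by Condition 4.1. The bracket is increasing in $i$ by (1) and the monotonicity of $\Phi^{T-1}$, and in $t$ by Condition 4.3. Since $F\subseteq S^T$, it follows that

$$M^T=S^T\cup\{(i,t)\notin F:\ D_k(i,t)\ge0\text{ for some }k<i\}$$

is an upper set. Replacing on $S^T$, making a best repair on $M^T\setminus S^T$, and doing nothing elsewhere is an optimal 3-way CLP.

For the average cost, (5) and (6) still hold. The limit argument of Theorem 2 applies unchanged along the given sequence, and both upper sets remain upper sets in the limit. ■

## 5. CONCLUSIONS

Under Conditions 3.1–3.4, the optimality of control limit replacement rests on one fact: a better system can copy the decisions made for a worse one, and thereby saves at least the difference between their replacement costs. The horizon plays no part in this comparison. The resulting bounds (6) also give the average cost result, whether or not age and costs are bounded.

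With repairs, the same comparison yields the replacement boundary. The boundary between repairing and doing nothing still relies on Condition 4.3, which cannot simply be omitted, as an example in [3] shows. We have not addressed the problem, raised there, of replacing it by explicit conditions on the data.
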